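\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Boosting for Online Convex Optimization\\ with Optimal Gradient-Dependent Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization over a class of policies that is accessible only through a weak learner with multiplicatively approximate, worst-case regret. Hazan and Singh showed how to boost such a learner to compete with the convex hull of the class. Their bound charges every round for the largest possible gradient.

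From the same weak learner we obtain an efficient booster whose regret depends on the sorted sequence of observed gradient norms. For smooth realizable losses and a weak learner with $\sqrt T$ regret, this lowers the regret from $\sqrt T$ to $\log T$. Among boosters whose number of calls does not grow with the dimension, the bound is optimal up to a universal constant for every edge, every concave regret rate and every sequence of gradient norms. The booster uses $O(\log T)$ copies of the weak learner, and this many are necessary. We also give a deterministic booster, and a booster for weak learners whose guarantee holds only in expectation.
\end{abstract}

\section{Introduction}

In contextual decision making, the class of policies is usually too large to enumerate. Boosting replaces enumeration by calls to a weak learner, which secures a fraction $\gamma$ of the advantage that the best policy has over a random action. Hazan and Singh \cite{HS} developed this approach for online convex optimization (OCO). From $N$ copies of a weak learner with additive regret $R(T)$, they obtain regret
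\begin{equation}\label{eq:HS}
O\Big(\frac{GDT}{\gamma\sqrt N}+\frac{GD}{\gamma}R(T)\Big)
\end{equation}
against the convex hull of the class. Here $G$ bounds the gradients and $D$ is the diameter of the decision set.

When the weak guarantee holds on every sequence, as their definition requires, the first term can be removed by a known reduction (Lemma~\ref{lem:feasible}). The bound to beat is therefore $GDR(T)/\gamma$. It cannot be improved when all gradients have norm $G$, but it is wasteful otherwise. In regression, for example, gradients shrink as predictions improve, and algorithms with direct access to the class turn this into much faster rates. A weak learner makes no such promise: it may spend its whole allowance $R(T)$ on the few rounds with large gradients. We show that a booster can prevent this, and we determine the best regret it can achieve.

\subsection{Setting and contributions}

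Let $\K\subseteq\reals^d$ be compact and convex with centroid $0$. Let $D>0$ be its diameter in an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The class $\Hc$ consists of maps from contexts to $\K$, and $\CH(\Hc)$ is its convex hull. In round $t$ the booster sees a context $c_t$ and plays $x_t\in\K$. It then receives a subgradient $g_t$ at $x_t$ of a convex loss $f_t$, with $G_t:=\|g_t\|_*\le G$. Contexts and losses may be chosen adaptively. We measure
\[
\regret=\sum_{t=1}^T f_t(x_t)-\inf_{h\in\CH(\Hc)}\sum_{t=1}^T f_t(h(c_t)).
\]
A linear loss $x\mapsto z\cdot x$ is a \emph{unit} loss if it varies by at most $1$ over $\K$.

\begin{definition}[\cite{HS}]\label{def:weak}
An online algorithm $\W$ with predictions in $\K$ is a $\gamma$-\textbf{weak OCO learner (WOCL)} with regret $R$ if, for every sequence of $n$ contexts $c_i$ and unit linear losses $z_i$,
\[
\sum_{i=1}^n z_i\cdot\W(c_i)\le\gamma\inf_{h\in\Hc}\sum_{i=1}^n z_i\cdot h(c_i)+R(n).
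\]
\end{definition}

A prediction of $\W$ is a function of the current context and of its history of (context, loss) pairs. The history of a copy grows only when we \emph{update} it with such a pair. We take the upper bound $R$ to be concave and nondecreasing on $[0,\infty)$, with $R(0)=0$ and $R(1)\ge\gamma$. Our algorithms use the guarantee only for $n\le T$. A guarantee $R_T\ge\gamma$ at the single horizon $T$ is included: padding with zero losses gives $R(n)=R_T\min\{n,1\}$.

Write $G_{(1)}\ge\dots\ge G_{(T)}$ for the sorted gradient norms.

\begin{theorem}[Main]\label{thm:intro}
Algorithm~\ref{alg:main}, with $N$ copies of a $\gamma$-WOCL and no knowledge of $R$, satisfies
\[
\boxed{\ \E\,\regret=O\Big(\frac D\gamma\,\E\sum_{t=1}^T G_{(t)}\big(R(t)-R(t-1)\big)+\frac{GD}{\gamma\,2^{N}}R(T)\Big).\ }
\]
\end{theorem}

The expectation is over the booster's coins. The formal statement, Theorem~\ref{thm:main}, is slightly sharper and has the following consequences.
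\begin{enumerate}
\item The bound is always $O(GDR(T)/\gamma)$. The part of it that depends on $N$ decays exponentially.
\item If $R(n)=C\sqrt n$ and the losses are nonnegative and $\beta$-smooth, the regret is $O(A+\sqrt{AL})$. Here $A=\beta D^2C^2\gamma^{-2}\log T$, and $L$ is the loss of the best comparator (Corollary~\ref{cor:smooth}).
\item The formal bound is optimal up to a universal constant for every $\gamma$, $R$ and $G_1,\dots,G_T$, among boosters whose number of calls is independent of $d$. So is the bound for smooth losses (Theorem~\ref{thm:lower}).
\item With only $N\ge2$ copies, the best possible overhead over this optimum is $T^{\Theta(1/N)}$, up to constant factors. Hence $\Theta(\log T)$ copies are necessary and sufficient (Theorem~\ref{thm:copies}).
\end{enumerate}

The gain cannot be had by reanalyzing the earlier algorithm. Take $\K=[-1,1]$, $c_t=t$, a single hypothesis $h$ whose values are independent random signs, and $f_t(x)=\frac12(x-h(t))^2$. Let $\W$ predict $\gamma h(c)$, except that it predicts $0$ at steps whose index is a perfect square. It is a $\gamma$-WOCL with $R(n)=\gamma\sqrt n$. A booster that updates each copy once per round, as in \cite{HS}, has no information about $h(t)$ when $t$ is a square. Its expected regret is at least $\lfloor\sqrt T\rfloor/2$ for every $N$. Ours is $O(\log T)$.

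\subsection{Related Work}

Online boosting has been studied for classification \cite{BKL}, regression \cite{BHKL} and agnostic classification \cite{BCHM}. The model used here is that of \cite{HS}. Hazan's text \cite[Chapter 12]{Haz} treats it too, and shows that \eqref{eq:HS} holds in expectation on fixed sequences if the weak guarantee does. Section~\ref{sec:rand} refines that version as well. The one-copy bound $O(GDR(T)/\gamma)$ follows from the constraint-set reduction of Cutkosky and Orabona \cite{CO}, and we claim no novelty for it.

The closest recent result is by Noarov and Roth \cite{NR}, who obtain small-loss bounds for scalar square loss from one weak learner. They assume that the weak learner's own regret scales with the root of the sum of squared loss coefficients. We assume only a worst-case bound.

Relations between worst-case and sequence-dependent rates are known through martingale type \cite{SST11,RS}. These arguments depend on the geometry of the class and do not give efficient black-box reductions. Daskalakis and Golowich \cite{DG} aggregate predictors hierarchically across accuracy scales for realizable regression, using direct access to the class.

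Our selection rule is related to their aggregation and is a form of Lepski's method \cite{Lep}. Feeding weak learners by rejection sampling appears in \cite{BKL}. The new ingredient is a pair of opposite losses given to two copies that disagree, together with self-tuning tolerances that limit how often each copy is updated.

\section{Feasible predictions and sampled updates}

\subsection{Preliminaries}

Call $\phi:[0,\infty)\to[0,\infty)$ a \emph{rate} if it is concave and nondecreasing with $\phi(0)=0$. A rate is subadditive, and $\phi(cx)\le c\phi(x)$ for $c\ge1$. Define
\[
\Lambda_\phi=\sum_{t=1}^T G_{(t)}\big(\phi(t)-\phi(t-1)\big)=\int_0^\infty\phi\big(\#\{t:G_t>s\}\big)\,ds .
\]
The rate that governs boosting is
\[
\rho(n)=\min\{n,\ R(n)/\gamma\}.
\]
It is $1$-Lipschitz and has $\rho(1)=1$. The integral formula gives $\Lambda_\rho\le\Lambda_R/\gamma\le GR(T)/\gamma$.

Given $\lambda\ge2$ and $N$, put $s_j=G\lambda^{1-j}$. The \emph{level} of round $t$ is $\ell_t=\max\{j\le N:G_t\le s_j\}$. Let $n_j$ be the number of rounds of level $j$.

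\begin{lemma}\label{lem:levels}
For every rate $\phi$, $\ \sum_{j=1}^N s_j\phi(n_j)\le2\lambda\Lambda_\phi+s_N\phi(T)$.
\end{lemma}
\begin{proof}
For $j<N$, rounds of level $j$ have $G_t>s_{j+1}$. So the integrand is at least $\phi(n_j)$ on $(s_{j+1}/2,s_{j+1}]$. These intervals are disjoint and have length $s_j/(2\lambda)$. Finally, $n_N\le T$.
\end{proof}

\subsection{The feasible learner}

We first wrap $\W$ in a learner $\Pc$, following \cite{CO}. On context $c$, let $y=\W(c)/\gamma$. The learner $\Pc$ predicts a point $u\in\K$ nearest to $y$. If $y\in\K$, put $\nu=0$. Otherwise, separating $\K$ from the open ball of radius $\|y-u\|$ about $y$ gives a vector $\nu$ with
\[
\|\nu\|_*=1,\qquad \nu\cdot(y-u)=\|y-u\|,\qquad \nu\cdot(u-v)\ge0\quad\text{for all }v\in\K .
\]
In the Euclidean case, $\nu=(y-u)/\|y-u\|$. When $\Pc$ is updated with a vector $z$ with $\|z\|_*\le1$, it passes the unit loss $(z+\nu)/(2D)$ to $\W$.

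\begin{lemma}\label{lem:feasible}
On any $n$ updates, and for any $h\in\CH(\Hc)$, $\ \sum_{i=1}^n z_i\cdot(u_i-h(c_i))\le2D\rho(n)$.
\end{lemma}
\begin{proof}
We have $(z+\nu)\cdot(y-u)\ge0$, so $z\cdot(u-v)\le(z+\nu)\cdot(y-v)$ for all $v\in\K$. By linearity, Definition~\ref{def:weak} holds for comparators in $\CH(\Hc)$. It bounds the sum of the right-hand sides by $2DR(n)/\gamma$. Also, each term of the original sum is at most $D$.
\end{proof}

A small loss counts as a full step in $R(n)$. We therefore pass small losses at full size with small probability. The next lemma, proved at the end of Section~\ref{sec:analysis}, shows that only the total probability matters.

\begin{lemma}\label{lem:sample}
Suppose that in round $t$ a copy of $\Pc$ predicts $u_t$ on $c_t$. Then $p_t\in[0,1]$ and $e_t$ with $\|e_t\|_*\le1$ are chosen adaptively, and the copy is updated with $e_t$ with probability $p_t$, using a fresh coin. Then
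\[
\E\sup_{h\in\CH(\Hc)}\sum_{t=1}^T p_te_t\cdot(u_t-h(c_t))\le12D\,\E\,\rho\Big(\sum_{t=1}^Tp_t\Big).
\]
\end{lemma}

\section{Algorithm and Main Theorems}

If each round's level were announced in advance, we could devote one copy of $\Pc$ to each level and have regret $2D\sum_js_j\rho(n_j)$. But the level is revealed only after the play, and may depend on it. Algorithm~\ref{alg:main} achieves the same bound up to a constant without this information.

It follows the longest initial run of copies that agree within their tolerances. If the level falls inside the run, the play was close to that of the right copy. If not, the gradient is small, and there are two copies that disagree and can absorb a loss of that size. We give them opposite losses. These cancel for every comparator, but they use up part of the two copies' regret allowances.

\begin{algorithm}[h]
\caption{Boosting across gradient scales}\label{alg:main}
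\begin{algorithmic}[1]
\STATE Input: copies $\Pc^1,\dots,\Pc^N$ of $\Pc$, scales $s_j=G\lambda^{1-j}$. Set tolerances $\theta_1=\dots=\theta_N=D$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $u^j=\Pc^j(c_t)$. Say that $i,j$ \emph{conflict} if $\|u^i-u^j\|>\max\{\theta_i,\theta_j\}$.
\STATE Let $m\le N$ be largest such that no two of $1,\dots,m$ conflict. Pick $k\in\arg\min_{j\le m}\theta_j$.
\STATE Play $x_t=u^k$. Observe $g_t$ and its level $\ell$. Set $z^1=\dots=z^N=0$.
\IF{$\ell\le m$}
\STATE Set $z^\ell=g_t$ and $\theta_\ell\leftarrow\theta_\ell/2$.
\ELSE
\STATE Let $b=m+1$, and pick $a\le m$ in conflict with $b$.
\STATE Pick $e$ with $\|e\|_*=1$ and $e\cdot(u^a-u^b)=\|u^a-u^b\|$.
\STATE Add $g_t$ to $z^k$, add $s_be$ to $z^a$, and add $-s_be$ to $z^b$.
\STATE For each $j$ in the set $\{k,a,b\}$, set $\theta_j\leftarrow\theta_j\big(1+s_b/(6s_j)\big)$.
\ENDIF
\STATE For each $j$, with probability $p^j=\|z^j\|_*/s_j$, update $\Pc^j$ with $(c_t,\ z^j/\|z^j\|_*)$.
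\ENDFOR
\end{algorithmic}
\end{algorithm}

A round uses one subgradient, $N$ predictions and projections, $O(N^2)$ norm evaluations, and at most three updates.

\begin{theorem}[Main]\label{thm:main}
For every $N\ge1$, every $\lambda\ge2$ and every adaptive adversary, Algorithm~\ref{alg:main} satisfies
\[
\E\,\regret\le146\,D\,\Big(2\lambda\,\E\Lambda_\rho+G\lambda^{1-N}\rho(T)\Big).
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $\lambda=2$.

\section{Analysis}\label{sec:analysis}

Call a round \emph{disputed} if $\ell>m$. In such a round $G_t\le s_b$. So $\|z^j\|_*\le2s_b\le s_j$ for $j\le m$, and $\|z^b\|_*=s_b$. In any other round $\|z^\ell\|_*\le s_\ell$. Thus each $p^j$ is a probability. Subscripts $t$ denote values in round $t$. The key lemma holds for every outcome of the coins.

\begin{lemma}\label{lem:key}
For every $j$, $\sum_tp_t^j\le12n_j$. For every $h\in\CH(\Hc)$,
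\[
\sum_{t=1}^Tg_t\cdot(x_t-h(c_t))\le\sum_{j=1}^N\sum_{t=1}^Tz_t^j\cdot(u_t^j-h(c_t))+2D\sum_{j=1}^Ns_j\rho(n_j).
\]
\end{lemma}
\begin{proof}
In a disputed round, $a$ and $b$ conflict and $\theta_k\le\theta_a$. So, before the tolerances change,
\begin{equation}\label{eq:small}
\theta_j<\|u^a-u^b\|\le D\qquad\text{for }j\in\{k,a,b\}.
\end{equation}

Fix $j$. If $n_j=0$, then $\theta_j$ is never halved. By \eqref{eq:small}, $j$ never takes part in a dispute, and all $p^j_t$ vanish. Now let $n_j\ge1$. By \eqref{eq:small}, $\theta_j\le7D/6$ at all times. In a dispute involving $j$, put $r=s_b/s_j\in(0,1]$. Then $p^j\le2r$, and $\ln\theta_j$ grows by $\ln(1+r/6)\ge r\ln(7/6)$. Since $\theta_j$ is halved at most $n_j$ times, summing over these disputes gives
\[
\sum r\le1+\frac{\ln2}{\ln(7/6)}\,n_j\le5.5\,n_j .
\]
Undisputed rounds contribute at most $n_j$ to $\sum_tp_t^j$. This proves the first claim.

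Let $B_t$ be the value of $2\sum_js_j\theta_j$ after round $t$. We claim that for every $v$,
\begin{equation}\label{eq:step}
g_t\cdot(x_t-v)\le\sum_jz^j\cdot(u^j-v)+B_{t-1}-B_t .
\end{equation}
In an undisputed round, $\|u^k-u^\ell\|\le\max\{\theta_k,\theta_\ell\}=\theta_\ell$. Hence $g_t\cdot(u^k-u^\ell)\le s_\ell\theta_\ell=B_{t-1}-B_t$, which is \eqref{eq:step}. In a disputed round,
\[
\sum_jz^j\cdot(u^j-v)=g_t\cdot(x_t-v)+s_b\|u^a-u^b\|,
\]
while \eqref{eq:small} gives $B_t-B_{t-1}=\frac{s_b}3\sum_{j\in\{k,a,b\}}\theta_j\le s_b\|u^a-u^b\|$. So \eqref{eq:step} holds again.

Sum \eqref{eq:step} with $v=h(c_t)$. Only tolerances with $n_j\ge1$ ever decrease, and for these $\rho(n_j)\ge1$. Therefore $B_0-B_T\le2D\sum_js_j\rho(n_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By convexity, $\regret\le\sup_h\sum_tg_t\cdot(x_t-h(c_t))$. Write $z_t^j=s_jp_t^je_t^j$, where $e_t^j$ is the normalized vector, or $0$ if $z^j_t=0$. Apply Lemma~\ref{lem:key}, and then apply Lemma~\ref{lem:sample} to each copy:
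\[
\E\,\regret\le\sum_js_j\,\E\big[12D\rho(12n_j)+2D\rho(n_j)\big]\le146D\,\E\sum_js_j\rho(n_j).
\]
Lemma~\ref{lem:levels} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We first recall a standard concavity inequality (cf.\ \cite{Bur}). Let $\zeta_t\in\{0,1\}$ be adapted, with conditional means $q_t$, and put $Q_t=q_1+\dots+q_t$. If $\rho'$ is the right derivative of $\rho$, then
\[
\rho\Big(\sum_t\zeta_t\Big)\le\rho(Q_T)+\rho'(Q_T)\sum_t\zeta_t\le\rho(Q_T)+\sum_t\zeta_t\rho'(Q_t).
\]
Since $Q_t$ is predictable and $q_t\rho'(Q_t)\le\rho(Q_t)-\rho(Q_{t-1})$, we obtain
\begin{equation}\label{eq:concave}
\E\rho\Big(\sum_t\zeta_t\Big)\le2\,\E\rho(Q_T).
\end{equation}

Let $\xi_t$ indicate an update in round $t$, and put $V=\sum_tp_t$. We use a ghost sample. Draw independent uniform variables $\omega_t\in[0,1]$, independently of the whole run, and let $\xi'_t=\mathbf 1\{\omega_t<p_t\}$. Given the run, $\xi'_t$ has mean $p_t$. By Jensen's inequality it suffices to bound $\E\sup_h\sum_t\xi'_te_t\cdot(u_t-h(c_t))$.

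For the analysis only, run another copy of $\Pc$ on the same contexts, with predictions $u_t'$. Update it with $(\xi'_t-\xi_t)e_t$ whenever $\xi_t'\ne\xi_t$. Then
\[
\xi_t'e_t\cdot(u_t-h(c_t))=\xi_te_t\cdot(u_t-h(c_t))+(\xi_t'-\xi_t)e_t\cdot(u'_t-h(c_t))+(\xi_t'-\xi_t)e_t\cdot(u_t-u_t').
\]
The last term does not involve $h$. It has mean zero, because $e_t,u_t,u'_t$ are determined before the two coins of round $t$. By Lemma~\ref{lem:feasible}, for all $h$ simultaneously, the first two terms sum over $t$ to at most
\[
2D\rho\Big(\sum_t\xi_t\Big)+2D\rho\Big(\sum_t|\xi'_t-\xi_t|\Big).
\]
The conditional mean of $|\xi_t'-\xi_t|$ is at most $2p_t$. By \eqref{eq:concave}, the expectation of the last display is at most $4D\,\E\rho(V)+4D\,\E\rho(2V)\le12D\,\E\rho(V)$.
\end{proof}

\subsection{Application to smooth losses}

Put $\Delta_t=\rho(t)-\rho(t-1)$ and $S_T=\sum_{t=1}^T\Delta_t^2$. Note that $\Delta_t\le R(t)/(\gamma t)$. So $R(n)=C\sqrt n$ gives $S_T\le(C/\gamma)^2(1+\ln T)$. Likewise $R(n)=Cn^\alpha$ with $\alpha>1/2$ gives $S_T=O_\alpha((C/\gamma)^2T^{2\alpha-1})$.

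\begin{corollary}\label{cor:smooth}
Let each $f_t$ be convex, nonnegative and $\beta$-smooth on $\reals^d$, and let $L=\E\inf_{h\in\CH(\Hc)}\sum_tf_t(h(c_t))$. With $\lambda=2$ and $N\ge\log_2(GT/(\beta D))$, Algorithm~\ref{alg:main} satisfies
\[
\E\,\regret=O\big(\beta D^2S_T+\sqrt{\beta D^2S_TL}\big).
\]
\end{corollary}
\begin{proof}
We use the self-bounding argument of \cite{SST10}. Minimizing the quadratic upper bound on $f_t\ge0$ gives $G_t^2\le2\beta f_t(x_t)$. Let $r=\E\,\regret$. By the Cauchy--Schwarz and Jensen inequalities, $\E\Lambda_\rho\le\sqrt{2\beta S_T(L+r)}$. Theorem~\ref{thm:main} now gives $r\le O\big(\sqrt{\beta D^2S_T(L+r)}+\beta D^2\big)$. Solve for $r$, using $S_T\ge1$.
\end{proof}

\section{Boosting without Randomization}

For rates that are polynomially sublinear, the coins can be removed by comparing only adjacent copies. Take $\lambda=2$, and start with $\theta_j=2^{-j}D$ for $j<N$. In each round, let $k$ be the least $j<N$ with $\|u^j-u^{j+1}\|>\theta_j$, or $k=N$ if there is none. Play $u^k$, observe $g_t$ and its level $\ell$, and proceed as follows.
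\begin{itemize}
\item If $\ell\le k$, set $z^\ell=g_t$. Multiply $\theta_j$ by $1-G_t/(2G)$ for $\ell\le j<k$.
\item If $\ell>k$, pick $e$ with $\|e\|_*=1$ and $e\cdot(u^k-u^{k+1})=\|u^k-u^{k+1}\|$. Set $z^k=g_t+s_{k+1}e$ and $z^{k+1}=-s_{k+1}e$. Multiply $\theta_k$ by $1+s_{k+1}/(2G)$.
\end{itemize}
Each copy $j$ that was assigned a vector is updated with $z^j/s_j$, which has norm at most $1$.

\begin{theorem}\label{thm:det}
On every sequence, this booster has $\regret\le6GDR(T)/\gamma$. Suppose also that, for some $\alpha<1$, we have $R(cn)\le c^\alpha R(n)$ for all $c,n\ge1$. Then on every sequence
\[
\regret=O_\alpha\Big(\frac D\gamma\big(\Lambda_R+GR(1)+2^{-N}GR(T)\big)\Big).
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:step} holds with $B=2G\sum_j\theta_j$. Indeed, in the first case
\[
g_t\cdot(u^k-u^\ell)\le G_t\sum_{\ell\le j<k}\theta_j=B_{t-1}-B_t,
\]
and in the second $B_t-B_{t-1}=s_{k+1}\theta_k\le s_{k+1}\|u^k-u^{k+1}\|$. Let $U_j\le T$ be the number of updates of copy $j$. Since $B_0\le2GD$, Lemma~\ref{lem:feasible} gives
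\begin{equation}\label{eq:det}
\regret\le2D\sum_js_j\rho(U_j)+2GD .
\end{equation}
The first claim follows from $\sum_js_j\le2G$.

Let $d_j$ count the rounds of the second case with $k=j$, and put $d_0=d_N=0$. Then $U_j\le n_j+d_j+d_{j-1}$. The tolerance $\theta_j$ grows only when it is below $D$, so it never exceeds $2D$. Each increase adds at least $2^{-j-1}$ to $\log_2\theta_j$. A round of level $i\le j$ subtracts at most $G_t/G\le2^{1-i}$, and other rounds subtract nothing. Hence
\[
d_j\le(j+1)2^{j+1}+\sum_{i\le j}2^{j-i+2}n_i,
\qquad
R(d_j)\le(j+1)2^{\alpha(j+1)}R(1)+4\sum_{i\le j}2^{\alpha(j-i)}R(n_i).
\]
Multiply by $s_j=2^{1-j}G$ and sum over $j$. As $\alpha<1$, this gives $\sum_js_jR(d_j)=O_\alpha\big(GR(1)+\sum_is_iR(n_i)\big)$. Substitute into \eqref{eq:det} using subadditivity, and apply Lemma~\ref{lem:levels}.
\end{proof}

\section{Boosting Randomized Weak Learners}\label{sec:rand}

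Now suppose that $\W$ uses a private random string, and that Definition~\ref{def:weak} holds only in expectation for each fixed sequence. The losses given to a copy must then be independent of its own predictions. In this section the norm is Euclidean, $R$ is known, and the sequence $(c_t,f_t)$ is fixed in advance. The number $G_t\in(0,G]$ is a Lipschitz constant of $f_t$ on $\K$, and is revealed together with $f_t$ after the play.

\begin{theorem}\label{thm:rand}
For all $M,J\ge1$, there is a booster with $N=MJ$ independent copies of $\W$ such that
\[
\E\,\regret\le\frac D\gamma\Big(\frac{9J}{\sqrt N}\sum_{t=1}^TG_t+28\,\Lambda_R+14\cdot2^{-J}GR(T)\Big).
\]
\end{theorem}

The choice $J=1$ recovers \eqref{eq:HS}. The choice $J=\Theta(\log T)$ makes both terms of \eqref{eq:HS} depend on the individual $G_t$, at the cost of a logarithmic factor in the first. As in \cite{BCHM}, the losses are generated by running an online optimizer across layers of copies.

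\begin{proof}
Since $\gamma h(c)\in\K$, each step contributes at most $1$ to the weak learner's regret. So we may assume $R(n)\le n$. Define levels with $\lambda=2$ and $J$ scales, and index the copies as $\W^{ij}$ with $i\le M$ and $j\le J$.

\emph{The algorithm.} In round $t$, set $\theta_j=\frac D\gamma(R(n+1)-R(n))$, where $n$ counts the earlier rounds of level $j$. Let $y^{ij}=\W^{ij}(c_t)/\gamma$ and $u^j=\frac1M\sum_iy^{ij}$. Say that $a,b$ conflict if $\|u^a-u^b\|>3\max\{\theta_a,\theta_b\}$. Choose $m$ and $k$ as in Algorithm~\ref{alg:main}, and play the projection $x_t$ of $u^k$ onto $\K$.

Let $\ell$ be the level of the round, and let $f_t^*(g)=\max_{x\in\K}(g\cdot x-f_t(x))$. On the set $Z=\{(z^1,\dots,z^\ell):\sum_j\|z^j\|\le3G_t\}$ define
\[
\psi_i(z)=\sum_{j\le\ell}\big(z^j\cdot y^{ij}-\theta_j\|z^j\|\big)-f_t^*\Big(\sum_{j\le\ell}z^j\Big),\qquad i=1,\dots,M .
\]
Run projected online gradient ascent from $0$ on $\psi_1,\dots,\psi_M$. Let $(z^{ij})_j$ be the point it chooses before seeing $\psi_i$, with $z^{ij}=0$ for $j>\ell$. Update $\W^{ij}$ with the unit loss $z^{ij}/(D\|z^{ij}\|)$ with probability $\|z^{ij}\|/(3s_j)\le1$.

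\emph{One round.} On $M$ concave $H$-Lipschitz functions, over a convex set within distance $r$ of the starting point, gradient ascent with step $r/(H\sqrt M)$ has regret at most $rH\sqrt M$ \cite{Zin}. Here $r=3G_t$ and $H=3D\sqrt J/\gamma$. So its average regret is at most $\varepsilon_t=9G_tDJ/(\gamma\sqrt N)$.

By the minimax theorem and the nonexpansiveness of projection, some $g$ with $\|g\|\le G_t$ satisfies
\[
g\cdot u^k-f_t^*(g)=\min_{x\in\K}\big(f_t(x)+G_t\|u^k-x\|\big)\ge f_t(x_t).
\]
We claim that $\max_{z\in Z}\frac1M\sum_i\psi_i(z)\ge f_t(x_t)-4G_t\theta_\ell$. If $\ell\le m$, put $g$ in block $\ell$ and use $\|u^k-u^\ell\|\le3\theta_\ell$. Otherwise take $a,b,e$ as in Algorithm~\ref{alg:main}, and add $g$, $G_te$, $-G_te$ to blocks $k,a,b$. The value is then at least
\[
f_t(x_t)+G_t\big(\|u^a-u^b\|-\theta_k-\theta_a-\theta_b\big)\ge f_t(x_t).
\]
Now fix $h\in\CH(\Hc)$. Since $f_t^*(w)\ge w\cdot h(c_t)-f_t(h(c_t))$ for every $w$, the claim gives
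\begin{equation}\label{eq:layer}
f_t(x_t)-f_t(h(c_t))\le4G_t\theta_\ell+\varepsilon_t+\frac1M\sum_{i,j}\Big(z^{ij}\cdot(y^{ij}-h(c_t))-\theta_j\|z^{ij}\|\Big).
\end{equation}

\emph{Summing over rounds.} The entire input of $\W^{ij}$ is determined by the sampling coins and the random strings of layers $1,\dots,i-1$. Conditionally on these, its guarantee applies. If $U$ is its number of updates, we obtain
\[
\E\sum_tz_t^{ij}\cdot(y_t^{ij}-h(c_t))\le\frac{3s_jD}\gamma\,\E R(U)\le\frac{3s_jD}\gamma\Big(R(n_j)+\big(R(n_j+1)-R(n_j)\big)\E U\Big).
\]
We have $3s_j\E U=\E\sum_t\|z_t^{ij}\|$, and $\theta_j\ge\frac D\gamma(R(n_j+1)-R(n_j))$ in every round. So the penalties in \eqref{eq:layer} cancel the term containing $\E U$. By telescoping, the terms $4G_t\theta_\ell$ sum to at most $\frac{4D}\gamma\sum_js_jR(n_j)$. Altogether
\[
\E\,\regret\le\sum_t\varepsilon_t+\frac{7D}\gamma\sum_js_jR(n_j),
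\]
and Lemma~\ref{lem:levels} finishes the proof.
\end{proof}

\section{Lower Bounds}

We return to Definition~\ref{def:weak}. A booster may be randomized, and may know $\K,\gamma,R,T$ and all past losses. Its only other access to $\Hc$ is through $\W$. In both constructions $c_t=t$ and $\Hc=\{h\}$. A step $(c,z)$ of $\W$ \emph{costs} $z\cdot(\W(c)-\gamma h(c))$, and $\W$ is a $\gamma$-WOCL if every sequence of $n$ steps costs at most $R(n)$.

\subsection{The regret}

\begin{theorem}\label{thm:lower}
Fix $\gamma$, $R$ and $T$. Consider a booster that makes at most $Q\ge1$ predictions and updates in total, and may duplicate or restart copies freely. Let $\K$ be the Euclidean unit ball in dimension $d\ge32TQ^5$.
\begin{enumerate}
\item For any $G_1,\dots,G_T\ge0$, there are a class, a $\gamma$-WOCL with regret $R$, and linear losses with these gradient norms, such that $\E\,\regret\ge\frac34\Lambda_\rho$.
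\item For any $\beta>0$ and $L\ge0$, there are a class, a $\gamma$-WOCL with regret $R$, and $\beta$-smooth square losses with comparator loss $L$, such that $\E\,\regret\ge\frac14(\beta S_T+\sqrt{\beta S_TL})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We hide random directions, as is customary in oracle lower bounds. Let $v_1,\dots,v_T$ be independent uniform unit vectors. Let $a_1,\dots,a_T$ be the numbers $1=\Delta_1\ge\dots\ge\Delta_T$, arranged in the same order as the $G_t$ (in any order for part 2). Put $h(c)=a_cv_c$. A pair $(c,z)$ at position $i$ of a history \emph{opens} $c$ if $|z\cdot v_c|>1/(4i^2)$. The learner $\W$ predicts $\gamma h(c)$ if its history has opened $c$, and $0$ otherwise.

Unit losses have $\|z\|\le1/2$. A step on an open context costs nothing. The step that first opens $c$ costs at most $\gamma a_c/2$. Among $n$ steps, those of this kind cost at most $\gamma\rho(n)/2$ in total. All remaining steps together cost at most $\gamma\sum_i1/(4i^2)\le\gamma/2$. The total is at most $\gamma\rho(n)\le R(n)$, so $\W$ is a $\gamma$-WOCL.

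Fix $t$, and consider a modified run in which every prediction on context $t$ is replaced by $0$. If it would exceed $Q$ calls, it stops calling and plays $0$. Up to and including its play $x_t'$, this run is independent of $v_t$. So $\E[x_t'\cdot v_t]=0$. Each of its updates has position at most $Q$ and satisfies $\E(z\cdot v_t)^2\le1/(4d)$. By Chebyshev's inequality and a union bound, some update opens $t$ with probability at most $4Q^5/d$. If none does, the two runs coincide. Therefore
\[
\E[x_t\cdot v_t]\le8Q^5/d\le1/(4T).
\]

For part 1, let $f_t(x)=-G_tv_t\cdot x$. Then $\E\,\regret\ge\sum_tG_ta_t-G_{(1)}/4\ge\frac34\Lambda_\rho$.

For part 2, let $f_t(x)=\frac\beta2\|x-(1+\mu)h(t)\|^2$, where $\mu\ge0$ solves $\beta\mu^2S_T/2=L$. Then
\[
\E\,\regret\ge\frac\beta2\big((1+\mu)^2-\mu^2\big)S_T-\frac{\beta(1+\mu)}4\ge\frac{\beta S_T(1+3\mu)}4,
\]
and $\beta S_T\mu=\sqrt{2\beta S_TL}$. In both parts, some fixed choice of the $v_t$ attains at least the average.
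\end{proof}

\subsection{The number of copies}

An \emph{$N$-copy booster} calls $\W$ only on contexts that it has seen, and holds $N$ copies at the start of each round. Between seeing $c_t$ and playing, it may only ask these copies for their predictions on $c_t$. Between rounds it may update, replay, duplicate and restart without limit. The algorithm of \cite{HS} and all of ours are of this kind.

For $N\ge2$, Theorem~\ref{thm:main} with $\lambda=\max\{2,T^{1/(N-1)}\}$ gives expected regret $O\big(T^{1/(N-1)}D(\E\Lambda_\rho+G)\big)$. The exponent has the right order.

\begin{theorem}\label{thm:copies}
Let $\K=[-1,1]$, $R(n)=\gamma\sqrt n$ and $T\ge2^{8N}$. For every $N$-copy booster there are a class, a $\gamma$-WOCL with regret $R$, and convex losses with Lipschitz constants $G_t\le G=1$, such that
\[
\E\,\regret\ge\tfrac1{48}\lfloor T^{1/(8N)}\rfloor\,(\Lambda_\rho+G).
\]
\end{theorem}
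\begin{proof}
Let $\kappa=\lfloor T^{1/(8N)}\rfloor\ge2$, and let $m_k=\kappa^{4k}$ for $k=1,\dots,2N$. Then $\sum_km_k\le2T$. Independently, each round $t$ receives a uniform sign $\sigma_t$, and receives type $k$ with probability $m_k/(4T)$ or otherwise no type. A round of type $k$ is \emph{active} if fewer than $m_k$ earlier rounds have that type. In an active round of type $k$, put
\[
h(t)=\frac{\sigma_t\kappa}{2\sqrt{m_k}},\qquad f_t(x)=\frac{|x-h(t)|}{\sqrt{m_k}} .
\]
In other rounds $h(t)=0$ and $f_t=0$. By subadditivity, $\Lambda_\rho\le\sum_k\rho(m_k)/\sqrt{m_k}=2N$. So $\Lambda_\rho+G\le3N$.

Define the disjoint windows $I_k=(m_k/\kappa^2,\ m_k\kappa^2]$. Suppose that the history of $\W$ has length $i-1$. On an active context $c$ of type $k$, it predicts $\gamma h(c)$ if $i\in I_k$ or if $c$ occurs in its history. In all other cases it predicts $0$.

A step with nonzero cost is the first occurrence of an active context, of some type $k$, at a position $i\notin I_k$. It costs at most $\gamma\kappa/(4\sqrt{m_k})$. If $i\le m_k/\kappa^2$, this is at most $\gamma/(4\sqrt i)$. So among $n$ steps, those below their window cost at most $\gamma\sqrt n/2$ in total. The steps of type $k$ above their window number at most $m_k$, and cost at most $\gamma\kappa\sqrt{m_k}/4$ in total. They exist only if $\kappa\sqrt{m_k}<\sqrt n$. Summing this geometric series over $k$ gives at most $\gamma\sqrt n/3$. Hence $\W$ is a $\gamma$-WOCL with regret $R$.

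At the start of round $t$, the next positions of the $N$ copies lie in at most $N$ of the $2N$ windows. By Markov's inequality, type $k$ has already occurred $m_k$ times with probability at most $1/4$. So, in expectation, at least $N/2$ types are both uncovered and not exhausted. The set of these types is independent of the type and sign of round $t$.

If round $t$ has such a type $k$, all copies predict $0$. Then $x_t$ is independent of $\sigma_t$, and the expected loss is at least $\kappa/(2m_k)$. All losses are nonnegative, and $h$ has zero loss. Therefore
\[
\E\,\regret\ge T\cdot\frac N2\cdot\frac{\kappa}{8T}=\frac{N\kappa}{16}.
\]
Fix types and signs that attain at least this average, and use $\Lambda_\rho+G\le3N$.
\end{proof}

\section{Conclusions}

A weak learner with only a worst-case guarantee can be boosted to regret of order $D\Lambda_\rho$. This is optimal for every sequence of gradient norms, and it takes logarithmically many copies. Three questions remain open here. We do not know whether a deterministic booster attains this bound for every concave rate, or whether the factor $J$ in Theorem~\ref{thm:rand} is needed. Also, Theorem~\ref{thm:lower} does not cover boosters whose number of calls grows with the dimension.

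\end{document}
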